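\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{property}{Property}[section]
\newcommand{\Ti}{T_{\infty}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Controlling False Sharing in Race-Free Fork-Join Programs\\ by Scheduling Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a scheduler can control the cost of false sharing in any
race-free fork-join program with a fixed data layout, without changing the
program or looking at its memory accesses. We consider $p$ processors with a
common clock, private caches of size $M$, and blocks of size $B\le\sqrt M$. An
uncontended miss costs $\Theta(b)$, and moving a task costs between $b$ and
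$bM/B$. Readers of a block are served concurrently, while writers may delay
other processors unfairly.

Let $T_1$ be the program's sequential running time, cache misses included, and
let $\Ti$ be its span. We run randomized work stealing with many more workers
than processors, and time-slice the workers at random. If each variable is
written at most $\kappa$ times, a suitable number of workers and slice length
give expected time $O(T_1/p+bM\min\{\kappa,M/B\}\,\Ti)$. Thus every such program
attains linear speedup once its parallelism per processor exceeds a constant of
the machine. Ordinary work stealing has no such guarantee. We also give a
resource oblivious version, with a larger additive term.

Finally, we show that an additive term of order $bM\Ti/\log M$ is unavoidable,
even for offline schedules and $\kappa=1$, when $b$ and $B$ are large and
$p=B^3$. Offline schedules match this up to logarithmic factors for all $\kappa$,
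with $T_1$ measured on a cache of size $M/2$. In this sense false sharing
multiplies the classical additive term $(bM/B)\Ti$ by $B$.
\end{abstract}

\section{Introduction}

Randomized work stealing (RWS) lets the author of a fork-join program ignore the
assignment of tasks to processors. Blumofe and Leiserson~\cite{BL99} proved that
it gives linear speedup to every such program with enough parallelism. Acar,
Blelloch and Blumofe~\cite{ABB02} extended this guarantee to race-free programs
on machines with private caches. When a steal and a cache miss each cost
$\Theta(b)$, their bound on the expected time is
\begin{equation}\label{eq:abb}
O\big(T_1/p+(bM/B)\,\Ti\big).
\end{equation}
Sharper cache miss bounds for particular classes of algorithms were obtained
in~\cite{FS06,CR17,GNS22}.

Bound~(\ref{eq:abb}) does not account for false sharing. Caches are kept coherent
a block at a time, so two processors that use different words of one block can
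invalidate each other's copies repeatedly, even in a race-free program.

Cole and Ramachandran~\cite{CR11} analyzed RWS with these delays included, and
theirs is the work closest to ours. They suggested that restrictions on the
algorithms seem necessary. Their algorithms have a prescribed recursive
structure, access each writable variable $O(1)$ times, obey constraints on their
use of space, and arrange for each task to share $O(1)$ writable blocks with
other tasks. Subsequent algorithms with provable false sharing bounds have been
designed in this framework~\cite{CR12,RS21}. It excludes programs as simple as
in-place matrix multiplication.

In this paper we ask whether there is a guarantee like~(\ref{eq:abb}), with false
sharing included, for \emph{all} race-free fork-join programs. For RWS there is
not. We show that there is one for a simple variant, \emph{oversubscribed work
stealing} (OWS), in which each processor hosts many workers and repeatedly runs a
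random one for a fixed time. We also determine, up to logarithmic factors, the
best additive term that any schedule can guarantee.

The reason OWS works is that race-freedom already limits false sharing. A block
has $B$ words, and among logically parallel tasks each word has at most one
writer. A task that touches $F$ blocks in a time slice can therefore have them
written by at most $FB$ other tasks, however many tasks there are. So the
conflict graph on the workers is sparse, and a small random sample of them is
nearly free of conflicts.

Several ingredients are known. Running many virtual processors on each physical
one is Valiant's parallel slackness~\cite{V90}. Arora, Blumofe and
Plaxton~\cite{ABP01} analyzed work stealing with time-sliced workers, and we use
their potential function argument. Sampling tasks from a sparse conflict graph is
used in optimistic parallelization~\cite{VP12} and in machine
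learning~\cite{P16}. Other remedies for false sharing change the data
layout~\cite{JE95}, keep private copies of the data and merge them
later~\cite{BFJLR96,LB11}, or derive a loop schedule from known array
references~\cite{CS97}. OWS does none of these things. Our lower bound concerns
scheduling only, and does not apply to methods that move or copy the data.

\section{Computation Model}\label{sec:model}

A computation is a series-parallel dag. This is a single node, or two such dags
in series, or two such dags, the left and right \emph{branches}, placed between a
new \emph{fork} node and a new \emph{join} node. Each node performs $O(1)$ work
and at most one memory access. The dag has $W$ nodes, and its longest path has
$\Ti$ nodes. The \emph{sequential order} executes each left branch before the
corresponding right branch. Two nodes are \emph{parallel} if no path connects
them.

Each variable occupies its own word, at an address that does not depend on the
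schedule. Variables on execution stacks are treated in Section~\ref{sec:stacks}.
All our computations are \emph{race-free}: if two parallel nodes access the same
variable, both read it. The dag and its accesses are then determined by the
input, although an online scheduler does not know them. We let $\kappa\ge1$ be an
upper bound on the number of writes to any one variable. The limited access
algorithms of~\cite{CR11} have $\kappa=O(1)$, and $\kappa=\Ti$ is always valid.

There are $p$ processors with a common clock, and time passes in discrete steps.
Each processor has an LRU cache holding $m=M/B$ blocks of $B$ words. We assume a
tall cache, $m\ge B$, and for convenience that $m\ge8$ is a multiple of $4$.

\subsection{Cache and Block Misses}

An access takes effect when it completes. It leaves the block in the processor's
cache, and if it is a write it removes the block from all other caches. Blocks
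enter caches in no other way. An access is a \emph{hit} if, when it starts, the
block is in the processor's cache and, for a write, in no other cache. Any other
access is a \emph{miss}; this covers both the cache misses and the block misses
of~\cite{CR11}. A node that does not miss takes one step. As usual, this includes
any operation on a local task queue, and scheduler data is kept apart from
program data and is not charged against the cache.

\begin{property}\label{prop:miss}
A miss takes at least $b\ge2$ steps. For some constant $c\ge1$, in any $cb$
consecutive steps at whose start a miss is pending, either it completes or
another processor completes a write to the same block.
\end{property}

Thus, as in~\cite{CR11}, $x$ writes to a block can delay every processor using it
by $\Theta(bx)$, and no fairness is assumed. Readers do not queue behind one
another; the same assumption is made in concurrent-read queue-write models of
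contention (see~\cite{B26}).

Attempting to steal a task, or otherwise receiving one from another processor,
takes between $b$ and $s$ steps, where $s\le bm$. If several attempts reach a
nonempty queue together, at least one succeeds. Synchronizing at a join with
another worker, or switching between workers, takes at most $s$ steps. Within
these limits, all durations and ties are decided by an adversary that knows
everything except future random choices.

Let $Q$ and $Q'$ be the numbers of misses in the sequential execution with caches
of size $M$ and $M/2$ respectively, and let
\[
T_1=W+bQ,\qquad T_1'=W+bQ'.
\]
Always $T_1\le T_1'$, and $T_1'=O(T_1)$ under the regularity condition that is
standard for cache oblivious algorithms~\cite{FLPR99}.

\subsection{The Scheduler}

OWS has two integer parameters, $\lambda$ and $\tau$. Each processor hosts
$\lambda$ \emph{workers}. A worker has a task queue, and is \emph{busy} if it has
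a current node and \emph{idle} otherwise. Initially one worker has the first node
of the dag.

Workers follow the rules of RWS. At a fork, a worker puts the right child at the
bottom of its queue and continues with the left child. If the right child is not
stolen, it is removed from the bottom of the queue when the left branch ends, and
the join follows the right branch directly. If it is stolen, a worker that ends
either branch \emph{stops} and synchronizes. The first to do so becomes idle, and
the second takes the join as its current node.

Time is divided into \emph{rounds}. A round has four phases of $\tau$ steps, in
which each processor does the following.

\begin{description}
\item[Select.] It switches to one of its workers, chosen uniformly and
independently.
\item[Run.] If that worker is busy, it executes nodes until it stops or the phase
ends.
\item[Drain.] It lets its pending access, if any, complete. No node is started.
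\item[Exchange.] If the worker has stopped, it synchronizes. If the worker was
idle at the start of the round, it attempts to steal from the top of a uniformly
random one of the $p\lambda$ queues. A stolen node becomes its current node.
\end{description}

We call one processor's part in one round a \emph{slice}.

\subsection{The Main Results}

Our results, all in the above model, come in four parts.

\medskip\noindent
1. \emph{An online bound for every race-free computation}
(Theorem~\ref{thm:main}). With $\tau=\Theta(bM/B)$ and
$\lambda=\Theta(B\min\{\kappa,M/B\})$, for any $a\ge1$, with probability at least
$1-2^{-a}$, OWS finishes in time
\[
O\big(T_1/p+bM\min\{\kappa,M/B\}\,(\Ti+a)\big).
\]
The choice $\lambda=\Theta(M)$ needs no information about the program. By
contrast, RWS on two processors can be $\Omega(\min\{b,B\})$ times slower than
the sequential execution, however large the parallelism (Lemma~\ref{lem:rws}).

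\medskip\noindent
2. \emph{A resource oblivious version} (Theorem~\ref{thm:obl}). For each fixed
integer $k\ge1$, a scheduler that knows none of $M,B,b,s,\kappa$ has expected
time $O(T_1/p+\Ti^{1+3/k}+(bM/B)^{k+3})$.

\medskip\noindent
3. \emph{An offline bound independent of $\kappa$} (Theorem~\ref{thm:off}). Every
race-free computation has a schedule that takes time
$O(T_1'/p+bM\Ti\log m\log 2p)$.

\medskip\noindent
4. \emph{A lower bound for all schedules} (Theorem~\ref{thm:low} and
Corollary~\ref{cor:low}). For large $b$ and $B$, any guarantee of the form
$O(T_1'/p)+f\cdot\Ti$ needs $f=\Omega(bM/\log(pM))$ when $p\ge B^3$, even if each
variable is accessed only once.

\medskip
So, among bounds of this form that hold for all $p$, the bound for OWS is optimal
up to a factor $O(\log M)$ when $\kappa=O(1)$. Whether an online scheduler can
match part~3 for all $\kappa$ remains open. For the specially designed algorithms
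of~\cite{CR11,CR12}, the bounds given there can have smaller additive terms than
ours; part~4 shows that some such loss is the price of generality.

\section{Bounding the Block Misses}\label{sec:block}

We first bound a processor's delay by a quantity that does not depend on timing.

\begin{definition}
For sequences of nodes $\sigma$ and $\sigma'$, let $X(\sigma,\sigma')$ be the
number of writes in $\sigma'$ to blocks accessed by $\sigma$. The
\emph{interference} of $\sigma$ in a collection of sequences is
\[
Y(\sigma)=\sum_{\sigma'\ne\sigma}\big[X(\sigma,\sigma')+X(\sigma',\sigma)\big].
\]
The \emph{solo misses} of a sequence are those it incurs when run alone, with all
caches initially empty.
\end{definition}

\begin{lemma}\label{lem:delay}
Suppose that, starting with arbitrary cache contents and no pending accesses,
each processor executes a prefix of its own sequence from a collection. A prefix
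of $\sigma$ with $n$ nodes and $f$ solo misses incurs at most $2f+Y(\sigma)$
misses and takes at most $n+2cb(f+Y(\sigma))$ steps.
\end{lemma}

\begin{proof}
Divide the prefix's accesses to each block $\beta$ into runs, beginning a new run
at each solo miss. There are $f$ runs in all. Fewer than $m$ other blocks are
accessed between consecutive accesses of a run, so LRU does not evict $\beta$
during a run.

If no other sequence accesses $\beta$, only the first access and the first write
of a run can miss. Otherwise, a miss is the first access of a run, or a write, or
a read such that another processor has written $\beta$ since the previous access
of the run. Over all such blocks, there are at most
$\sum_{\sigma'\neq\sigma}X(\sigma',\sigma)$ misses of the second kind and
$\sum_{\sigma'\neq\sigma}X(\sigma,\sigma')$ of the third. This proves the first
claim.

By Property~\ref{prop:miss}, a miss during which other processors complete $x$
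writes to its block takes at most $cb(1+x)$ steps. These numbers $x$ sum to at
most $Y(\sigma)$, which gives the second claim.
\end{proof}

For a threshold $\mu$, let $X_\mu=\min\{X,\mu\}$, and define $Y_\mu$ from $X_\mu$
as $Y$ was defined from $X$. Note that $Y_\mu\ge\min\{Y,\mu\}$. Call two disjoint
sequences \emph{parallel} if each node of one is parallel to each node of the
other.

\begin{lemma}\label{lem:sparse}
Consider pairwise parallel sequences, none of which writes any variable more than
$w$ times. If one of them, $\sigma$, accesses at most $F$ blocks, then
\[
\sum_{\sigma'\ne\sigma}X_\mu(\sigma,\sigma')\le FB\min\{w,\mu\}.
\]
\end{lemma}

\begin{proof}
Let $w(\sigma',z)$ be the number of writes by $\sigma'$ to the word $z$. Then
$X_\mu(\sigma,\sigma')\le\sum_z\min\{w(\sigma',z),\mu\}$, where $z$ ranges over
the at most $FB$ words in the blocks accessed by $\sigma$. By race-freedom, for
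each $z$ at most one $\sigma'$ has $w(\sigma',z)>0$.
\end{proof}

There is no such bound on $\sum_{\sigma'}X_\mu(\sigma',\sigma)$, for $\sigma$ may
write blocks that everyone reads. Individual workers may therefore be slow in
every round, and we will bound only the number of slow workers.

\section{The Analysis of OWS}\label{sec:ows}

Write $\tau=10cb\mu$. We call the parameters \emph{adequate} if
\[
\mu\ge m\qquad\text{and}\qquad\lambda\ge192\,cB\min\{\kappa,\mu\},
\]
and we assume this until Section~\ref{sec:obl}. The following facts about work
stealing are standard~\cite{BL99,ABP01,ABB02}. They hold for any interleaving of
the workers, because steals are taken from the tops of the queues.

\begin{observation}\label{obs:ws}
\emph{(i)} Until it stops, a worker executes nodes that are consecutive in the
sequential order. \emph{(ii)} A busy worker's queue holds right children of forks
whose left branches contain its current node, with the outermost at the top. An
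idle or stopped worker has an empty queue. \emph{(iii)} Each steal causes two
stops.
\end{observation}

Fix the state at the start of a round. No steal or synchronization occurs before
the exchange phase. So this state determines the sequence of nodes that each busy
worker would execute if it ran until it stopped or ended the computation. Its
\emph{trace} is the longest prefix of this sequence that accesses at most
$F=12c\mu$ blocks.

A processor starts the run phase with at most $m$ blocks in its cache, and starts
at most $\tau/b+1$ misses during it. As $m+\tau/b+1\le F$, a selected busy worker
executes a nonempty prefix of its trace. The traces are disjoint, and each could
be executed with all other workers frozen. Hence they are pairwise parallel.

In particular, the writes pending at the end of the run phase are to distinct
words, so there are at most $B$ of them per block. By Property~\ref{prop:miss},
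all pending accesses complete within $cb(B+1)\le\tau$ steps. Also $s\le\tau$.
Thus every phase is long enough for its purpose.

Call the slice of a busy worker \emph{contended} if its trace has interference
greater than $\mu$ in the collection of selected traces.

\begin{lemma}\label{lem:cont}
Given the state at the start of a round,
\[
\mathbf E\Big[\sum_{\sigma\ \mathrm{selected}}Y_\mu(\sigma)\Big]
\le\frac{24c\,p\mu B\min\{\kappa,\mu\}}{\lambda},
\]
and the expected number of contended slices in the round is at most $p/8$.
\end{lemma}

\begin{proof}
Two distinct workers are both selected with probability at most $1/\lambda^2$.
Each term $X_\mu(\sigma,\sigma')$ then appears twice in the sum. There are at
most $p\lambda$ traces, so by Lemma~\ref{lem:sparse} the expectation is at most
$2\lambda^{-2}\cdot p\lambda\cdot FB\min\{\kappa,\mu\}$. This is the stated
bound, and it is at most $p\mu/8$. A contended slice has $Y_\mu\ge\mu$.
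\end{proof}

Give a node \emph{cost} $1+b$ if it misses in the sequential execution, and cost
$1$ otherwise. The costs sum to $T_1$. Call a slice \emph{productive} if the
nodes it executes have total cost at least $b\mu$.

\begin{lemma}\label{lem:prod}
An uncontended slice of a busy worker is productive, or reaches a stop, or ends
the computation.
\end{lemma}

\begin{proof}
Suppose not. Then the slice executes $n<b\mu$ nodes, of which $q<\mu$ miss in the
sequential execution. These nodes are consecutive in the sequential order. So a
solo miss that is a sequential hit must be the first access to one of the first
$m$ blocks they touch. Hence they have $f\le q+m\le3\mu$ solo misses. By
Lemma~\ref{lem:delay}, they are complete within $b\mu+8cb\mu<\tau$ steps. The
worker would then have started another node, a contradiction.
\end{proof}

It remains to account for the idle workers. A round is a \emph{steal round} if at
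least $p\lambda/8$ workers are idle at its start, and a \emph{work round}
otherwise. The next proof follows~\cite{ABP01}.

\begin{lemma}\label{lem:steal}
The probability that $r$ steal rounds pass without the computation ending is at
most $4^{\Ti}\e^{-r/(64\lambda)}$.
\end{lemma}

\begin{proof}
The depth of a node is the number of nodes on a longest path ending at it. A node
of depth $i$ has potential $4^{-i}$ if it is a current node, $2\cdot4^{-i}$ if it
is on a queue, and $0$ otherwise. Let $\phi$ be the total potential. Executing a
node replaces it by nodes having at most $3/4$ of its potential, and removing a
node from a queue halves its potential. So $\phi$ never increases from round to
round, and $4^{-\Ti}\le\phi\le1$ between rounds until the computation ends.

Consider a busy worker at the start of a steal round, and let $\psi$ be the
potential of its current node and queue. If the queue is empty, then with
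probability $1/\lambda$ the worker is selected. It then executes its current
node, whether or not it is contended, and $\phi$ drops by at least $\psi/4$.

Otherwise, let the top node of the queue have depth $i$. By
Observation~\ref{obs:ws}(ii), depths increase down the queue and the current node
has depth at least $i$. So $\psi\le(8/3+1)4^{-i}\le4\cdot4^{-i}$. The processors
act independently, and make at least $p/8$ steal attempts in expectation. Hence
some attempt is directed at this queue with probability at least
$1-\e^{-1/(8\lambda)}\ge1/(16\lambda)$. In that event the top node leaves the
queue during the round, taken by its owner or by a thief, and $\phi$ drops by
$4^{-i}\ge\psi/4$.

These drops are due to different nodes for different workers. So a steal round
multiplies $\phi$ by at most $1-1/(64\lambda)$ in conditional expectation.
Markov's inequality completes the proof.
\end{proof}

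\begin{theorem}\label{thm:main}
Let a race-free computation be run by OWS with adequate parameters, starting
between rounds from any reachable state. For any $a\ge1$, with probability at
least $1-2^{-a}$, it finishes in time
\[
O\big(T_1/p+\lambda\tau(\Ti+a)\big).
\]
For the smallest adequate parameters, $\lambda\tau=O(bM\min\{\kappa,M/B\})$.
\end{theorem}

\begin{proof}
Let $r=\lceil64\lambda(2\Ti+a+1)\rceil$, and let $R$ be the least integer greater
than $12r+8\lambda\Ti+4T_1/(pb\mu)$. Suppose the computation is unfinished after
$R$ rounds. Let $A_t$ and $H_t$ be the numbers of idle and contended slices in
round $t$, and let $Z_t=3A_t+H_t\le3p$.

Steals made in these rounds cause at most $2\sum_tA_t$ stops. Any other stop
belongs to a fork that has been executed, but has an unfinished branch, in the
starting state. By Observation~\ref{obs:ws}(ii), such a fork has some worker's
current node in one of its branches. So there are at most $p\lambda\Ti$ such
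forks. There are at most $T_1/(b\mu)$ productive slices. By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:count}
pR\le\sum_{t\le R}Z_t+2p\lambda\Ti+\frac{T_1}{b\mu}.
\end{equation}

In a work round, $A_t$ has conditional expectation at most $p/8$. By
Lemma~\ref{lem:cont}, $Z_t$ then has conditional expectation at most $p/2$. Apply
the Azuma--Hoeffding inequality to the variables that equal $Z_t$ in work rounds,
and $0$ in steal rounds and after termination. It shows that the work rounds
contribute more than $3pR/4$ to the sum in~(\ref{eq:count}) with probability at
most $\e^{-R/72}\le2^{-a-1}$. By Lemma~\ref{lem:steal}, there are more than $r$
steal rounds with probability at most $2^{-a-1}$.

If neither event occurs, (\ref{eq:count}) gives
$pR/4\le3pr+2p\lambda\Ti+T_1/(b\mu)$, contrary to the choice of $R$. So with
probability at least $1-2^{-a}$ the time is at most $4\tau R$, which is the
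claimed bound.
\end{proof}

Larger parameters also bring the number of misses close to its sequential value.

\begin{corollary}\label{cor:miss}
Let $j\ge1$ be an integer, $\mu=jm$ and
$\lambda=\lceil192\,cjB\min\{\kappa,\mu\}\rceil$. The expected number of misses
incurred by the computation, false sharing included, is at most
$2Q+O(T_1/(jb)+p\lambda m\Ti)$.
\end{corollary}

\begin{proof}
A slice has at most $11c\mu$ misses. So by Lemma~\ref{lem:delay}, a slice
containing $q$ sequential misses incurs at most $2(q+m)+11cY_\mu$ misses. By
Lemma~\ref{lem:cont}, the terms other than $2q$ have conditional expectation
$O(pm)$ per round. The expected number of rounds is $O(T_1/(pbjm)+\lambda\Ti)$.
\end{proof}

\subsection{Resource Obliviousness}\label{sec:obl}

Theorem~\ref{thm:main} tolerates parameters that are too large, so we can let
them grow with time. Fix an integer $k\ge1$. Stage $j=1,2,\ldots$ uses $\tau=2^j$
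and $\lambda=4^j$, the new workers being idle initially. It consists of a pause
of $4\tau$ steps followed by $2^{(k+2)j}$ rounds.

In an early stage an operation may overrun its phase. The processor then
completes it, together with any synchronization it entails, and waits for the
next round to begin. This is still an execution of work stealing, so
Observation~\ref{obs:ws} continues to hold.

\begin{theorem}\label{thm:obl}
For any race-free computation and any $a\ge1$, with probability at least
$1-2^{-a}$ this scheduler finishes in time
\[
O\big(T_1/p+(\Ti+a)^{1+3/k}+(bM/B)^{k+3}\big),
\]
where the constant depends on $k$.
\end{theorem}

\begin{proof}
If $2^j\ge10cbm$, the parameters of stage $j$ are adequate, for then $\mu\ge m$
and $\lambda=\tau^2\ge100c^2b^2B\mu\ge192cB\mu$. In such a stage, all overrunning
operations finish during the pause, by the argument given for the drain phase. So
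Theorem~\ref{thm:main} applies. The stage lasts $\Theta(2^{(k+3)j})$ steps, and
$\lambda\tau=2^{3j}$. Hence, for a suitable constant $C$, the computation ends by
the end of stage $j$ with probability at least $1-2^{-a}$ provided that also
$2^{(k+3)j}\ge CT_1/p$ and $2^{kj}\ge C(\Ti+a)$. Take the least $j$ satisfying
these three conditions. The first $j$ stages last $O(2^{(k+3)j})$ steps in all.
\end{proof}

\subsection{Execution Stacks}\label{sec:stacks}

Reuse of stack space lets one word hold many variables over time, which is a main
source of difficulty in~\cite{CR11}. Suppose that procedure calls nest properly
with forks and joins, and that the local variables of a call are accessed only
within it. We also require that they be stored in a \emph{frame} made up of whole
blocks. Race-freedom and $\kappa$ refer to variables rather than addresses. The
quantity $Q'$ refers to the usual sequential execution on one stack, with these
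same frames; let $S_1$ be the maximum size of that stack.

Under OWS, we give each slice a fresh region of the address space. A frame
created in the slice is placed in this region, at the offset it would have on the
sequential stack. This offset is the total size of the enclosing frames. Frames
never move.

\begin{theorem}
With these conventions, Theorems~\ref{thm:main} and~\ref{thm:obl} hold with
$T_1'$ in place of $T_1$. The live frames occupy at most $p\lambda S_1$ words.
\end{theorem}

\begin{proof}
A frame created by one trace is not accessed by any other trace of that round, as
the traces are parallel. So in a block accessed by two traces, each word holds a
single variable throughout the round. Hence Lemmas~\ref{lem:sparse}
and~\ref{lem:cont}, and the bound on the drain phase, are unaffected.

Only the count of solo misses in Lemma~\ref{lem:prod} changes. Suppose a slice
contains $q$ sequential misses for cache size $M/2$. Then it touches at most
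$q+m/2$ blocks of the sequential layout. Each corresponds to at most two actual
blocks: an old one and, after the old one's last use, one in the fresh region. So
at most $2q+m$ solo misses are first accesses to a block. Any other solo miss is
separated from the previous access to its block by $m$ other actual blocks, and
hence by $m/2$ other sequential blocks. It is therefore one of the $q$ sequential
misses. Thus $f\le3q+m$. Define costs using cache size $M/2$, and lower the
threshold for a productive slice to $b\mu/2$. An unproductive slice again has
$f\le3\mu$, and the analysis goes through with $2T_1'$ replacing $T_1$.

Finally, by Observation~\ref{obs:ws}(ii), each live frame belongs to a call
enclosing the position of some worker. Such frames total at most $S_1$ words per
worker.
\end{proof}

\section{Analysis of Offline Schedules}\label{sec:off}

We return to fixed addresses, and show that a schedule chosen with knowledge of
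the dag and its accesses can avoid the factor $\min\{\kappa,m\}$. A task that
writes a variable $\ell$ times contains a chain of $\ell$ nodes, so its extra
interference can be charged to the span. In this section we allow $s$ steps for
every edge whose ends run on different processors.

\begin{theorem}\label{thm:off}
Every race-free computation has a schedule that takes time
$O(T_1'/p+bM\Ti\log m\log2p)$, whatever the adversary does.
\end{theorem}

For a set of nodes $\pi$, let $\ell(\pi)$ be the size of its largest subset lying
on one path of the dag. By race-freedom, $\pi$ writes each variable at most
$\ell(\pi)$ times. We regard $\pi$ as a sequence by listing it in sequential
order. The first step is a standard tree clustering (cf.~\cite{F85}).

\begin{lemma}\label{lem:pieces}
The dag can be partitioned into $O(1+T_1'/(bm))$ \emph{clusters}, and each
cluster into at most three \emph{pieces}, with the following properties.

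\emph{(i)} $O(1)$ edges enter or leave each cluster.

\emph{(ii)} Each piece has at most $4bm$ nodes and at most $10m$ solo misses.

\emph{(iii)} Each piece $\pi$ has an interval of $\ell(\pi)$ consecutive integers
in $[1,2\Ti]$. If a path leads from one piece to another, the interval of the
first wholly precedes that of the second.
\end{lemma}

\begin{proof}
Define costs using cache size $M/2$, and let $\theta=bm$. Consider the binary
parse tree of the dag. A leaf carries a single node, a parallel composition
carries its fork and join, and a series composition carries nothing. Each vertex
carries cost at most $\theta$. Call a vertex heavy if its subtree has cost more
than $\theta$. If there is no heavy vertex, we use one cluster.

Otherwise the heavy vertices form a tree with at most $T_1'/\theta$ leaves. Make
each vertex with two heavy children a \emph{branching} cluster. The other heavy
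vertices form $O(T_1'/\theta)$ paths. Attach to each of them the subtrees of its
light children, giving it cost at most $3\theta$. Cut each path into clusters of
cost at most $4\theta$, all but the last having cost at least $\theta$. Each of
these clusters is a series-parallel subdag $G$ with at most one series-parallel
subdag $G'$ removed. This proves the bound on the number of clusters, and~(i).

A cluster consists of at most two intervals of the sequential order, containing
at most $4m$ sequential misses. Cut these greedily into segments that access at
most $m$ blocks. A segment accessing exactly $m$ blocks contains at least $m/2$
sequential misses, so there are at most $10$ segments. Any subsequence of a
segment has at most $m$ solo misses. This gives~(ii) for any choice of pieces.

The pieces of $G\setminus G'$ are its \emph{head}, the nodes preceding $G'$; its
\emph{tail}, the nodes following $G'$; and its \emph{side}, the rest. If there is
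no $G'$, the whole cluster is its side. The pieces of a branching cluster are its
fork and join, if any. Empty pieces are discarded.

We show by induction that the intervals for all the pieces in $G$ fit in a range
of length $2\Ti(G)$, where $\Ti(G)$ is the span of $G$. Place the head first,
then the side concurrently with the pieces of $G'$, and then the tail. This
respects all paths, and uses length
\[
\ell(\mathrm{head})+\ell(\mathrm{tail})+\max\{\ell(\mathrm{side}),\,2\Ti(G')\}
\le2\Ti(G),
\]
since $\ell(\mathrm{head})+\Ti(G')+\ell(\mathrm{tail})\le\Ti(G)$ and
$\ell(\mathrm{side})\le\Ti(G)$. At a branching cluster, place the two subdags one
after the other if they are in series, and otherwise concurrently between the
fork and the join.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Give piece $\pi$ the class $j$ for which $2^j\le\min\{\ell(\pi),m\}<2^{j+1}$.
Choose a multiple $t$ of $2^j$ in its interval, and put $\pi$ in batch $(t,j)$.
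By Lemma~\ref{lem:pieces}(iii), the pieces in a batch are pairwise parallel, and
the batches may be executed in order of $t$. There are at most $2\Ti/2^j$ batches
of class $j$.

We divide each batch into rounds. Let $\Lambda=20\cdot2^jB$. By
Lemma~\ref{lem:sparse}, each piece $\pi$ has
$\sum_{\pi'\ne\pi}X_m(\pi,\pi')\le m\Lambda$ within its batch. Suppose $n$ pieces
remain. Sample each independently with probability $1/(4\Lambda)$, and discard
those with $Y_m\ge m$ in the sample. The expected number discarded is at most
$2n\Lambda/(4\Lambda)^2=n/(8\Lambda)$. So there is a set of at least
$n/(8\Lambda)$ pieces in which each has interference less than $m$. The next
round consists of this set, cut down to $\lceil p/3\rceil$ pieces if it is
larger.

Call a round full if it has $\lceil p/3\rceil$ pieces. Over all batches there are
$O(1+T_1'/(pbm))$ full rounds. Any other round has $n<8\Lambda p$ and removes at
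least $\max\{1,n/(8\Lambda)\}$ pieces. So a batch has $O(\Lambda\log2p)$ such
rounds. Summing over batches and classes gives $O(B\Ti\log m\log2p)$ of them.

A cluster shares a round with at most $3(\lceil p/3\rceil-1)<p$ other clusters.
We can therefore assign the clusters greedily to processors so that no processor
has two pieces in one round. All the pieces of a cluster run on one processor, so
each piece has $O(1)$ edges to or from other processors. By
Lemmas~\ref{lem:delay} and~\ref{lem:pieces}(ii), $O(s+bm)=O(bm)$ steps suffice
for each round, and the bound follows.
\end{proof}

\section{Lower Bounds}\label{sec:low}

We first note that the familiar example of interleaved writes defeats RWS.

\begin{lemma}\label{lem:rws}
Let $B$ be even. For arbitrarily large $n$ there is a race-free computation with
$\kappa=1$, $\Ti=O(\log n)$ and $T_1=O(n+bn/B)$ on which RWS with two processors
can be made to take time at least $bn/2$.
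\end{lemma}

\begin{proof}
Divide an array of $n$ words into tiles of $m/2$ blocks. The computation forks
tasks $0$ and $1$. Task $i$ consists of three nested parallel loops: over the
tiles, over $0\le j<B/2$, and over the blocks of the tile. The body writes word
$2j+i$ of the block. So $Q\le2n/B$.

Let every miss and steal attempt take exactly $b$ steps, with an attempt
succeeding if the queue is nonempty when it starts. Task $1$ then starts $2b-1$
steps after task $0$. As long as all writes miss, the two tasks keep this lag, and
successive writes to a block by one task start at least $bm/2\ge4b$ steps apart.
So their writes to each block alternate and do not overlap. By induction, every
write misses until task $0$ ends.
\end{proof}

The main lower bound applies to every schedule, online or offline, that executes
each node once and runs one node at a time on each processor. A processor may
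suspend and reorder its own tasks at no cost. The only costs we count are $b$
steps for a miss and $b$ steps for receiving a task from another processor.

\begin{theorem}\label{thm:low}
There is an absolute constant $B_0$ for which the following holds. Let $\rho\ge2$
be an integer, and suppose $b\ge\rho^2$, $B\ge\max\{B_0,\rho^4\}$ and $p\ge B^3$.
There are race-free computations of arbitrarily large span, in which each
variable is accessed once, for which every schedule takes time
\[
\Omega\left(\rho\,\frac{T_1'}{p}+\frac{bM\,\Ti}{\rho^5\log(pM)}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:low}
Fix a constant $A$. Let $b$ and $B$ be sufficiently large in terms of $A$, and
let $p\ge B^3$. If every race-free computation with $\kappa=1$ has a schedule
taking time at most $AT_1'/p+f\cdot\Ti$, then $f=\Omega(bM/\log(pM))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:low}, with $\rho$ a constant large enough that the first
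term of its bound exceeds $AT_1'/p$.
\end{proof}

The idea is that a block that is only written lies in at most one cache. If a
computation writes far fewer than $pm$ blocks, most caches must be nearly empty.
We build a computation that has good locality in a full cache, but not in a
nearly empty one, whatever the order of execution.

\subsection{The Construction}

Let $g=m/2$, $d=\rho^2$, $n=\lceil pg/d\rceil$ and $k=\lfloor nB/(16dg)\rfloor$.
Marcus, Spielman and Srivastava~\cite{MSS18} proved that for every $d\ge3$ and
every even $g$ there is a $d$-regular bipartite multigraph $\Gamma$ on $g$
vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$.
It is a union of $d$ perfect matchings. By the expander mixing lemma, any $y$ of
its vertices span at most
\begin{equation}\label{eq:mix}
\big(dy/(2g)+\rho\big)\,y
\end{equation}
edges.

Take $k$ disjoint copies of $\Gamma$, called \emph{groups}. Assign each vertex to
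one of $n$ blocks, uniformly and independently. A vertex is \emph{crowded} if its
block receives more than $\lfloor B/d\rfloor$ vertices. Give every other vertex
$d$ words of its own in its block, one for each incident edge. An edge is
\emph{live} if neither of its ends is crowded.

The \emph{gadget} is a parallel loop over the groups. Each group performs $d$
\emph{sweeps} in series, one for each matching. A sweep is a parallel loop over
the edges of its matching, and the task for an edge is two nodes in series. If
the edge is live, these nodes write its words at its two ends; otherwise they
access nothing. All parallel loops are balanced binary fork-join trees. Each
variable is accessed once, so the gadget is race-free.

A set $U$ of blocks \emph{supports} a vertex if the vertex and at least one of
its neighbors are assigned to blocks in $U$.

\begin{lemma}\label{lem:assign}
There is an assignment in which at least half the edges are live, and every set
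$U$ of at most $n/B^2$ blocks supports at most $48|U|$ vertices.
\end{lemma}

\begin{proof}
By Markov's inequality, a vertex is crowded with probability at most
$(kg/n)/\lfloor B/d\rfloor\le1/8$. So an edge fails to be live with probability
at most $1/4$, and the first condition fails with probability at most $1/2$.

Fix $U$ of size $z\ge1$, and let $x=z/n\le B^{-2}$. The supported vertices induce
a graph with no isolated vertex. This has a spanning forest of stars, each with
at least two vertices. If there are more than $48z$ supported vertices, we can
trim the forest to such a star forest on $y\in\{48z,48z+1\}$ vertices. Its vertex
set is specified by $j\le y/2$ centers and $y-j$ of their at most $jd$ neighbors.
The number of possible sets is at most
\[
\sum_{j\le y/2}\binom{kg}{j}\binom{jd}{y-j}
\le\Big(\frac{2\e kg}{y}\Big)^{y/2}(\e d)^y.
\]
Each is assigned entirely to $U$ with probability $x^y$. As $kg\le nB/(16d)$ and
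$y\ge48z$, the product is at most $(Bdx)^{y/2}$. Since
$Bd\le B^{3/2}\le x^{-3/4}$, this is at most $x^{y/8}\le x^{6z}$. There are two
values of $y$ and at most $(\e/x)^z$ sets $U$ of size $z$. So the second
condition fails with probability at most $2\sum_{z\ge1}(\e B^{-10})^z<1/2$.
\end{proof}

Fix such an assignment. The number $N$ of live edges satisfies
$N=\Theta(kdg)=\Theta(pM/d)$ and $N\le nB$.

\subsection{Analysis of an Arbitrary Schedule}

As in the method of Hong and Kung~\cite{HK81}, we cut the execution into windows
and bound the work done in each.

\begin{lemma}\label{lem:gadget}
If none of its blocks is initially cached, every schedule for the gadget takes
time $T=\Omega(bN/(p\rho))$.
\end{lemma}

\begin{proof}
We may assume $T\le bN/p$. At most $pT/b$ live edges have their two nodes
executed by different processors. Each of the other live edges is \emph{local} to
one processor.

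Fix a processor $C$, and let $U$ be the set of blocks it writes. Each costs it a
miss, so $|U|\le T/b\le nB/p\le n/B^2$. By Lemma~\ref{lem:assign}, every nonempty
subset of $U$ contains a block holding at most $48$ of the vertices supported by
that subset. Remove such blocks from $U$ one at a time. On removing a block, call
these at most $48$ vertices \emph{special}. Every edge local to $C$ has a special
end, namely an end whose block is removed first. Choose one such end for each
local edge, and call the write at that end \emph{special}. It suffices to count
the special writes.

Let $u=\lceil g/\rho\rceil\le2g/\rho$, and divide time into windows of $bu$
steps. Fix a window. Let $h_C$ be the number of the gadget's blocks in $C$'s
cache at its start. All accesses are writes, so $\sum_Ch_C\le n$. Let
$V\subseteq U$ be the set of blocks to which $C$ completes a write in the window.
As $C$ completes at most $u$ misses in the window, $|V|\le h_C+u$.

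For each group, consider the sweeps in which $C$ completes a special write during
the window. The first and last of them contribute at most two writes for each
special vertex of the group assigned to $V$. Over all groups, this is at most
$96|V|$ writes. Every sweep between these two lies entirely within the window. So
the edge of a special write in such a sweep has both ends supported by $V$.

Let $y_i$ be the number of vertices in group $i$ supported by $V$. By
Lemma~\ref{lem:assign}, $\sum_iy_i\le48|V|$. There are two cases.

\smallskip\noindent
a. $h_C\le u$. Then $|V|\le2u$ and $y_i\le192g/\rho$. By~(\ref{eq:mix}), the
supported vertices span at most $97\rho\sum_iy_i=O(g)$ edges.

\smallskip\noindent
b. $h_C>u$. Then $|V|\le2h_C$, and the supported vertices span at most
$d\sum_iy_i=O(dh_C)$ edges.

\smallskip
In either case, $C$ completes $O(g+dh_C)$ special writes in the window. Over all
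processors this is $O(pg+dn)=O(pg)$. There are at most $\rho T/(bg)+1$ windows,
so
\[
N\le\frac{pT}{b}+O(pg)\Big(\frac{\rho T}{bg}+1\Big)
=O\Big(\frac{p\rho T}{b}+pg\Big).
\]
Finally, $N=\Theta(pgB/d)$ and $B/d\ge\sqrt{B_0}$. So for large enough $B_0$, the
$O(pg)$ term is at most $N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The gadget has $O(N)$ nodes. Each group accesses at most $g=m/2$ blocks, so
$Q'\le kg=O(N/\rho^2)$. As $b\ge\rho^2$, we have $T_1'=O(bN/\rho^2)$. The span is
$O(\log k+d\log g)=O(\rho^2\log(pM))$. The bound of Lemma~\ref{lem:gadget} is
therefore both $\Omega(\rho T_1'/p)$ and
$\Omega(bM/\rho^3)=\Omega(bM\Ti/(\rho^5\log(pM)))$. Now put any number of copies
of the gadget in series, on disjoint sets of blocks. This multiplies $T_1'$,
$\Ti$ and the lower bound by the same factor.
\end{proof}

\section{Algorithm Runtimes}

Applying Theorem~\ref{thm:main} requires only an algorithm's work, span and
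sequential cache complexity, and optionally a bound on $\kappa$. We give two
examples that had to be modified in~\cite{CR11,CR12}. Their sequential cache
bounds are the standard ones for cache oblivious recursion~\cite{FLPR99}. We
assume $n^2\ge M$, and that the $O(1)$ arguments of a task are kept with it as
scheduler data.

\begin{corollary}
With suitable parameters, OWS has the following expected runtimes on $n\times n$
matrices.

\smallskip\noindent
\emph{(i)} For in-place recursive matrix multiplication of depth $O(n)$, in row
major layout:
\[
O\left(\frac1p\Big[n^3+\frac{bn^3}{B\sqrt M}\Big]+\frac{bM^2}{B}\,n\right).
\]
The speedup is linear if $p\le n^2B/(bM^2)$.

\smallskip\noindent
\emph{(ii)} For the direct recursive conversion from bit interleaved to row major
layout, and likewise for recursive transposition in row major layout:
\[
O\left(\frac1p\Big[n^2+\frac{bn^2}{B}\Big]+bM\log n\right).
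\]
The speedup is linear if $p\le n^2/(BM\log n)$.
\end{corollary}

\begin{proof}
All three algorithms are race-free. In~(i), $W=\Theta(n^3)$,
$Q=\Theta(n^3/(B\sqrt M))$ and $\Ti=O(n)$, and we take $\lambda=\Theta(M)$.
In~(ii), $W=\Theta(n^2)$, $Q=\Theta(n^2/B)$, $\Ti=O(\log n)$ and $\kappa=1$, and
we take $\lambda=\Theta(B)$. The bounds follow from Theorem~\ref{thm:main} with
$\tau=\Theta(bM/B)$.
\end{proof}

\end{document}
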